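\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\REG}{\mathtt{REG}}
\newcommand{\REW}{\mathtt{REW}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\init}{\mathtt{init}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Simple Regret Analysis for Bandits with Controlled Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that runs tasks of random length under a time budget can gain by abandoning the slow ones. Cayci, Eryilmaz and Srikant proposed the UCB-RB Algorithm for learning which task to run and when to restart it, and stated an $O(\log\tau)$ regret bound for a budget $\tau$. In this work, we give a short and elementary proof of that bound, together with a necessary correction. As printed, the statement is false: for every choice of its parameters, UCB-RB has nearly linear regret on some two-armed instance. We prove the bound on every instance once a one-line stability test is added to the index, and for the unmodified algorithm under an explicit condition on its parameter $\beta$. The proof reduces each index to a single sample-size threshold and applies the law of large numbers to it. It gives smaller coefficients than the original statement, with no kurtosis terms.
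\end{abstract}

\section{Introduction}
Randomized search procedures often have widely varying running times, and cutting off long runs can greatly increase the number of problems solved in a given time \citep{luby}. When the running-time distributions are unknown, the cutoff must be learned from runs that it has itself censored. \citet{source}, hereafter CES, modeled this as a bandit problem. Their main theorem (``Regret Upper Bound for UCB-RB'', Section 6.2.1) is a logarithmic regret bound in which each arm contributes the smaller of two coefficients. One is a sum over the restart times. The other is a maximum over them, and expresses the benefit of sharing censored samples.

In this paper, we correct that theorem and prove it with both coefficients. The only probabilistic results we quote are the inequalities of Markov and Hoeffding, the strong law of large numbers, and optional skipping of i.i.d.\ sequences.

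\subsection{Related Work}
Bandits with random costs were studied by \citet{gyorgy}, \citet{bwk} and \citet{xia}, among others, and interruptions were added by \citet{ces19}. UCB-RB descends from the UCB-B2 Algorithm of \citet{budget}, whose index is infinite until the mean cost has been estimated accurately enough. UCB-RB has no such test, and our correction restores one. A later journal paper on the model \citep{tmlr} is known to us only through its abstract. All comparisons below refer to the 2020 preprint, which contains the only analysis of UCB-RB that we have seen.

Our tools have well-known sources. Empirical Bernstein inequalities are due to \citet{audibert} and \citet{maurer}. We derive the version we need from the universal portfolio mixture \citep{cover,coverord}, following the method of \citet{orabona}. Controlling an index policy by the last time a sample mean is inaccurate is classical; see \citet{agrawal}. Almost sure limits for the counts of ordinary UCB policies were obtained by \citet{cowan} and \citet{fanglynn}, and we adapt their approach to nested samples.

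Against this background, the paper makes the following contributions:
\begin{itemize}
\item We give a self-contained proof of the regret bound. It dispenses with most ingredients of the original argument: the overshoot theorem for controlled random walks, the tail bound for the number of trials, the two-sided inequality for ratios, the kurtosis-based analysis of sample variances, and the separate bounded-regret argument for the short cutoffs of the best arm.
\item We show by a counterexample that the printed statement needs a correction, and we give two alternative corrections that share one proof.
\end{itemize}

\subsection{Notation}
We write $[K]=\{1,\ldots,K\}$, $(x)_+=\max\{x,0\}$, and $\I$ for an indicator. Empty sums and maxima are zero. Empirical variances are normalized by the sample size, and $\mathbb{C}(Y)=\sqrt{\mathrm{Var}(Y)}/\E[Y]$ is the coefficient of variation.

\section{System Setup}
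There are $K$ arms. At trial $n$, arm $k$ has a completion time $X_{k,n}>0$ and a possibly correlated reward $R_{k,n}\in[0,1]$. These pairs are i.i.d.\ over $n$ and independent across $k$. The restart times are $0<t_1<\cdots<t_L<\infty$, and a restart at time $t$ takes a known extra time $C_k(t)\in[0,t]$. The action $a=(k,l)$ runs arm $k$ with cutoff $t_l$. Its duration and reward are
\[
U_{a,n}=\min\{X_{k,n},t_l\}+C_k(t_l)\I\{X_{k,n}>t_l\}\in(0,2t_l],\qquad
V_{a,n}=R_{k,n}\I\{X_{k,n}\le t_l\}.
\]
Let
\[
\mu_a=\E[U_{a,1}],\quad v_a=\E[V_{a,1}],\quad r_a=\frac{v_a}{\mu_a},\quad
r_*=\max_a r_a,\quad \Delta_a=r_*-r_a,\quad \mu_*=\min_a\mu_a.
\]
An action is suboptimal if $\Delta_a>0$. We assume $KL\ge2$ and $v_a>0$ for all $a$. In the excluded cases, either no action is suboptimal or the bound of CES is infinite.

A policy $\pi$ chooses its $n$-th action $a_n$ from the earlier feedback. We let it run forever, and count its rewards up to the trial that exhausts the budget $\tau$:
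\[
S_n=\sum_{i\le n}U_{a_i,i},\qquad N=\inf\{n:S_n>\tau\},\qquad
\REW_\pi(\tau)=\sum_{i\le N}V_{a_i,i}.
\]
The regret is $\REG_\pi(\tau)=\OPT(\tau)-\E[\REW_\pi(\tau)]$, where $\OPT(\tau)$ is the supremum of the expected reward over all policies. We write $T_a(n)$ for the number of uses of $a$ in the first $n$ trials.

The next section expresses the regret through these counts.

\section{Regret Decomposition}
Since a trial lasts at most $2t_L$, the usual argument for Wald's identity is all the renewal theory we need.

\begin{proposition}[Regret of an Arbitrary Policy]\label{prop:wald}
Every policy satisfies $\E[N]\le(\tau+2t_L)/\mu_*$ and
\[
\Big|\REG_\pi(\tau)-\sum_a\Delta_a\mu_a\E[T_a(N)]\Big|\le2r_*t_L.
\]
\end{proposition}
\begin{proof}
The event $\{N\ge i,\ a_i=a\}$ is determined before trial $i$. Summing nonnegative terms over $i$ and $a$ gives
\[
\E[S_N]=\sum_a\mu_a\E[T_a(N)],\qquad \E[\REW_\pi(\tau)]=\sum_av_a\E[T_a(N)].
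\]
As $S_N\le\tau+2t_L$, the first identity bounds $\E[N]$. Hence $N$ is finite and $S_N>\tau$ almost surely. Substituting $v_a=(r_*-\Delta_a)\mu_a$, we get
\[
\E[\REW_\pi(\tau)]=r_*\E[S_N]-\sum_a\Delta_a\mu_a\E[T_a(N)].
\]
The sum is nonnegative, and it vanishes for a policy that repeats an optimal action. Thus $\OPT(\tau)$ and $r_*\E[S_N]$ both lie in $[r_*\tau,\,r_*(\tau+2t_L)]$.
\end{proof}

We now turn to the learning algorithm.

\section{Online Learning with Controlled Restarts}
\subsection{Nested Samples}
A run with cutoff $t_j$ reveals the outcome that every shorter cutoff would have produced. After $n$ trials, the action $(k,l)$ therefore has
\[
T^*_{k,l}(n)=\sum_{j\ge l}T_{k,j}(n)
\]
samples. Whether a trial supplies a sample of $a$ is decided before its outcome is seen. By optional skipping, the successive samples of $a$ are i.i.d.\ copies of $(U_{a,1},V_{a,1})$. If there are only finitely many, we continue the sequence with independent copies.

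\subsection{The UCB-RB Algorithm and the Stability Test}
Fix $\alpha>2$, $\beta\in(0,1)$ and an integer $\init\ge1$, and put
\[
\gamma=\frac{(1+\beta)^2}{1-\beta},\qquad x_n=\alpha\log n.
\]
Let $\theta=(u,v,\sigma_U,\sigma_V)$, with $u>0$, list the means and standard deviations of a duration and a reward. For $a=(k,l)$ and $y>0$, define
\begin{equation}\label{eq:index}
\epsilon=\sigma_U\sqrt{2y}+3t_ly,\qquad \eta=\sigma_V\sqrt{2y}+3y,\qquad
F_a(\theta,y)=\frac vu+\gamma\,\frac{\eta+(v/u)\epsilon}{u}.
\end{equation}
UCB-RB first uses each action $\init$ times. Afterwards, at trial $n+1$ it maximizes the index
\[
J_a(n)=F_a\big(\hat\theta,\;x_n/T_a^*(n)\big),
\]
where $\hat\theta=(\hat u,\hat v,\hat\sigma_U,\hat\sigma_V)$ is computed from the $T^*_a(n)$ samples of $a$. This is the algorithm of CES. Its regret is not logarithmic in general.

\begin{proposition}[Counterexample to the Printed Bound]\label{prop:counter}
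For all $\alpha,\beta,\init$ and every $\kappa\in(0,1)$, there is an instance with $K=2$ and $L=1$ that satisfies the assumptions of CES, and on which UCB-RB has regret $\Omega(\tau^{1-\kappa})$.
\end{proposition}

The proof is in Appendix \ref{app:counter}: a short run of censored trials makes the best arm look so slow that it is never tried again. The following rule, modeled on UCB-B2 and using no prior knowledge, prevents this.
\begin{center}
\textbf{Stability test:} in \eqref{eq:index}, set $F_a(\theta,y)=\infty$ whenever $\epsilon\ge\beta u$.
\end{center}

\subsection{Regret Upper Bound}
\begin{theorem}[Corrected Regret Bound for UCB-RB]\label{thm:main}
For a suboptimal action $a=(k,l)$, let
\[
\mathbb{C}_a=\mathbb{C}^2(U_{a,1})+\mathbb{C}^2(V_{a,1}),\qquad
\mathbb{B}_a=\frac1{v_a}+\frac{2t_l}{\mu_a},\qquad
H_a=z^2\mathbb{C}_a\frac{r_*^2}{\Delta_a^2}+2z\mathbb{B}_a\frac{r_*}{\Delta_a},
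\]
where $z=\max\{2\sqrt2(1+\beta)^2/(1-\beta)^3,\ 1/\beta\}$. With $l$ ranging over the indices for which $\Delta_{k,l}>0$, let
\[
\xi_k=\sum_l\Delta_{k,l}\mu_{k,l}H_{k,l},\qquad
\tilde\xi_k=\max_l\{\Delta_{k,l}\mu_{k,l}\}\cdot\max_lH_{k,l}.
\]
Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\pi$ is UCB-RB with the stability test;
\item[(ii)] $\pi$ is the unmodified UCB-RB, and $r_*t_l\le\beta^2\gamma/3$ for some optimal action $(k,l)$.
\end{enumerate}
Then there is a finite $\tau_0$ such that, for all $\tau\ge\tau_0$,
\begin{equation}\label{eq:main}
\REG_\pi(\tau)\le\sum_k3\alpha\min\{\xi_k,\tilde\xi_k\}\log\tau+O(KL).
\end{equation}
With $\xi_k$ in place of the minimum, one can take $\tau_0=2$. Moreover,
\begin{equation}\label{eq:limsup}
\limsup_{\tau\to\infty}\frac{\REG_\pi(\tau)}{\log\tau}\le\sum_k2\alpha\min\{\xi_k,\tilde\xi_k\}.
\end{equation}
\end{theorem}

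\begin{remark}[Relation to the printed statement]
CES state \eqref{eq:main} with $H_a+8(\mathbb{K}_a+\mathbb{B}_a^2)$ in place of $H_a$, where $\mathbb{K}_a$ is a sum of two kurtoses. Our coefficients are therefore smaller. The hypothesis ``(i) or (ii)'' is absent from their statement, and Proposition \ref{prop:counter} shows that it cannot be dropped. Case (i) covers every instance and every $\beta$. Case (ii) covers any given instance once $\beta$ is close enough to $1$.
\end{remark}

\begin{remark}[The additive term]
The $O(KL)$ term is written out in \eqref{eq:final}. It is $2r_*t_L$ plus one constant per suboptimal action, which depends only on that action's distribution and cutoff and on $r_*,\mu_*,t_L,\alpha,\beta,\init$. For $\tau<\tau_0$ the regret is at most $r_*(\tau_0+2t_L)$. So \eqref{eq:main} holds for all $\tau\ge1$ with an additive term that depends on the instance but not on $\tau$, as the one in CES does. We give no estimate of $\tau_0$, and do not claim that it is uniform in $K$ and $L$.
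\end{remark}

\begin{remark}[Counting nested samples]
The coefficient $\tilde\xi_k$ cannot be obtained from upper limits on sample sizes alone, as is attempted in Appendix B of CES. Suppose that $(k,l)$ may be used only while $T^*_{k,l}<m$. Using $t_1$ for $m$ trials, then $t_2$ for $m$ trials, and so on, obeys this rule but takes $Lm$ trials. One must also show that the longer cutoffs are sampled often enough.
\end{remark}

\begin{proof}[Proof outline]
The complete proof is in Appendices \ref{app:conc} and \ref{app:main}. A one-sided inequality shows that the largest index is rarely below $r_*$. The index of $a$ is at least $r_*$ exactly when $T_a^*(n)/x_n$ is at most a certain threshold, and by the strong law this threshold converges to a constant $w_a\le2H_a$. So $a$ is used only while it has at most about $w_ax_n$ samples. By the pigeonhole principle, every action $b$ has at least about $w_bx_n$ samples. Subtracting, $(k,l)$ is used at most about $(w_{k,l}-\max_{j>l}w_{k,j})_+x_n$ times. These numbers telescope over $l$, which yields both coefficients at once.
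\end{proof}

\section{Conclusions}
We showed that the logarithmic regret bound for UCB-RB requires a correction, and proved it with either a stability test or a sufficiently large $\beta$. Sharp concentration is needed only for one optimal action and only in one direction. The effect of estimating the variances is handled by continuity, and the benefit of censored feedback comes from a telescoping sum. The UCB-RM and UCB-RC Algorithms of CES are not treated here.

\appendix
\section{Concentration for the Optimal Action}\label{app:conc}
A duration has range $b=2t_l$, so the linear term of $\epsilon$ is only $3by/2$. This is less than the inequalities of \citet{audibert} and \citet{maurer} require, and we prove a version with linear term $by$.

\begin{lemma}[One-Sided Empirical Bernstein Inequality]\label{lem:eb}
Let $Y_1,\ldots,Y_n\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$, with $\E[Y_i\mid\mathcal F_{i-1}]=m$. Let $I\subset[n]$ be a nonempty random set with $\{i\in I\}\in\mathcal F_{i-1}$. Let $\hat m$ and $\hat\sigma^2$ be the empirical mean and variance over $I$. For a constant $x>0$ and $y=x/|I|$,
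\[
\p\big(\hat m-m>\hat\sigma\sqrt{2y}+y\big)\le(n+1)e^{-x}.
\]
\end{lemma}
\begin{proof}
We may assume $m>0$. Put $s=|I|$, $d=\hat m-m$ and
\[
M(p)=\prod_{i\in I}(1-p+pY_i/m),\qquad p\in[0,1].
\]
Successive conditioning gives $\E[M(p)]=1$. Also, $M$ is a nonnegative combination of the polynomials $\binom sjp^j(1-p)^{s-j}$, each of which is at most $1$ and has integral $1/(s+1)$. Thus $\max M\le(n+1)\int_0^1M$. By Markov's inequality, $\max M\le e^x$ with probability at least $1-(n+1)e^{-x}$.

On this event, take any $\lambda\in(0,1)$ and let $p=\lambda m/(1-\lambda d)\in(0,1)$. The $i$-th factor of $M(p)$ is then $(1+\lambda(Y_i-\hat m))/(1-\lambda d)$. For $w\ge-\lambda$ we have the standard bound $\log(1+w)\ge w-w^2/(2(1-\lambda))$, since the difference of the two sides vanishes at $0$ and its derivative has the sign of $w$. Together with $-\log(1-\lambda d)\ge\lambda d$, this gives
\[
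y\ge\frac1s\log M(p)\ge\lambda d-\frac{\lambda^2\hat\sigma^2}{2(1-\lambda)}.
\]
With $h=\lambda/(1-\lambda)$, this reads $d\le y+y/h+h\hat\sigma^2/2$. Take the infimum over $h>0$.
\end{proof}

Call a time $n\ge KL\cdot\init$ \emph{good} if $\max_aJ_a(n)\ge r_*$, and \emph{bad} otherwise. Let $Z$ be the number of bad times. The next lemma is the only place where the hypothesis ``(i) or (ii)'' is needed.

\begin{lemma}[Optimism]\label{lem:opt}
Under the hypotheses of Theorem \ref{thm:main}, $\E[Z]\le3/(\alpha-2)$.
\end{lemma}
\begin{proof}
Let $a=(k,l)$ be optimal, chosen as in (ii) if that case applies. Fix $n$, evaluate \eqref{eq:index} at the empirical statistics of $a$ with $y=x_n/T^*_a(n)$, and put $\hat r=\hat v/\hat u$. Apply Lemma \ref{lem:eb} to $U_{a,i}/(2t_l)$ and to $1-V_{a,i}$. With probability at least $1-2(n+1)n^{-\alpha}$,
\[
r_*(\hat u-\epsilon)\le r_*\mu_a=v_a\le\hat v+\eta,
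\qquad\text{and hence}\qquad
(r_*-\hat r)(\hat u-\epsilon)\le\eta+\hat r\epsilon.
\]
If $\epsilon<\beta\hat u$, this implies $J_a(n)\ge r_*$, because $\gamma\ge1/(1-\beta)$.

Suppose instead that $\epsilon\ge\beta\hat u$. In case (i), $J_a(n)=\infty$. In case (ii), let $q=t_ly/\hat u$. Since $\hat\sigma_U^2\le2t_l\hat u$, we have $\beta\le\epsilon/\hat u\le2\sqrt q+3q$, which forces $q\ge\beta^2/9$. Then $J_a(n)\ge3\gamma y/\hat u\ge\beta^2\gamma/(3t_l)\ge r_*$.

Therefore $\E[Z]\le\sum_{n\ge2}2(n+1)n^{-\alpha}\le3/(\alpha-2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We first solve the index for the sample size. For a level $\rho$, the inequality $F_a(\theta,y)\ge\rho$ is equivalent to $\sqrt y\ge h$, where $h$ is the nonnegative root of
\[
\gamma\big(\eta+(v/u)\epsilon\big)/u=(\rho-v/u)_+,
\]
viewed as a quadratic equation in $\sqrt y$. With the stability test, $h$ is the smaller of this root and the positive root of $\epsilon=\beta u$. Both left sides have the form $A\sqrt y+By$ with $A\ge0$ and $B>0$. So the \emph{threshold} $h^{-2}\in(0,\infty]$ is continuous in $(\theta,\rho)$, and it is finite exactly when $\rho>v/u$.

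Let $w_a(\rho)$ be the threshold at the true statistics of $a$, and let $w_{a,s}(\rho)$ be the threshold at the statistics of its first $s$ samples. Put $w_a=w_a(r_*)$. By definition,
\begin{equation}\label{eq:threshold}
J_a(n)\ge\rho\quad\Longleftrightarrow\quad s\le w_{a,s}(\rho)\,x_n,\qquad\text{where }s=T^*_a(n).
\end{equation}
By continuity and the strong law of large numbers, almost surely
\begin{equation}\label{eq:slln}
\lim_{s\to\infty}w_{a,s}(\rho)=w_a(\rho)\qquad\text{for all $a$ and $\rho$}.
\end{equation}

\medskip\noindent\textbf{Step 1.} \emph{For suboptimal $a$, we have $w_a\le2H_a$.}

Evaluate \eqref{eq:index} at the true statistics and $y=1/w_a$. Then
\[
\frac{\epsilon}{\mu_a}\le\sqrt{2\mathbb{C}_ay}+\tfrac32\mathbb{B}_ay,\qquad
\frac{\eta}{v_a}+\frac{\epsilon}{\mu_a}\le2\sqrt{\mathbb{C}_ay}+3\mathbb{B}_ay.
\]
Since $F_a\ge r_*$ here, either $\epsilon/\mu_a\ge\beta$ or $\gamma r_a(\eta/v_a+\epsilon/\mu_a)\ge\Delta_a$. The number $g=zr_*/\Delta_a$ is at least $1/\beta$ and at least $2\gamma r_a/\Delta_a$. So in both cases $1\le g(\sqrt{2\mathbb{C}_ay}+\frac32\mathbb{B}_ay)$. Multiplying by $w_a$,
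\[
w_a\le g\sqrt{2\mathbb{C}_aw_a}+\tfrac32g\mathbb{B}_a
\le\tfrac12w_a+g^2\mathbb{C}_a+\tfrac32g\mathbb{B}_a\le\tfrac12w_a+H_a.
\]

\medskip\noindent\textbf{Step 2.} \emph{For suboptimal $a$, there is an integrable $Z_a$ with $T_a(n)\le Z_a+3H_ax_n$ for all $n$.}

Let $G_a$ be the last $s$ with $w_{a,s}(r_*)>3H_a$, or $0$ if there is none. By Step 1 and continuity, this inequality forces one of the empirical means of $U,V,U^2,V^2$ to miss its expectation by a fixed positive amount. By Hoeffding's inequality, that has probability at most $8e^{-cs}$ for some $c>0$. Hence $\E[G_a]\le\sum_s8se^{-cs}<\infty$.

If $m<n$ is good and $a$ is used at trial $m+1$, then \eqref{eq:threshold} gives $T_a(m)\le T^*_a(m)\le G_a+3H_ax_n$. After the last such trial, or after initialization if there is none, $a$ is used at most $Z$ more times up to trial $n$. So we can take $Z_a=\init+G_a+Z$, which is integrable by Lemma \ref{lem:opt}.

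\medskip\noindent\textbf{Step 3.} \emph{Almost surely, $\liminf_nT^*_a(n)/x_n\ge w_a$ for every action $a$.}

Fix $\rho>r_*$. Let $b$ be an action used most often in the first $n$ trials, and let $m+1\le n$ be its last use among them. Then
\[
n>m\ge T^*_b(m)\ge\frac n{KL}-1,
\]
so $x_m/x_n\to1$ and $T^*_b(m)/x_m\to\infty$. The limits in \eqref{eq:slln} are finite at level $\rho$ for all of the finitely many actions. Hence \eqref{eq:threshold} gives $J_b(m)<\rho$ for large $n$. But $b$ had the largest index at time $m$, so every $a$ satisfies
\[
s>w_{a,s}(\rho)\,x_m,\qquad\text{where }s=T^*_a(m)\le T^*_a(n).
\]
The numbers $w_{a,s}(\rho)$, $s\ge1$, are positive and have a positive limit, so they are bounded away from zero. Thus $s\to\infty$ as $n\to\infty$, and \eqref{eq:slln} gives $\liminf_nT^*_a(n)/x_n\ge w_a(\rho)$. Now let $\rho\downarrow r_*$.

\medskip\noindent\textbf{Step 4.} \emph{For suboptimal $a=(k,l)$, almost surely}
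\[
\limsup_{n\to\infty}\frac{T_a(n)}{x_n}\le d_a:=\Big(w_{k,l}-\max_{j>l}w_{k,j}\Big)_+.
\]

This is clear if $a$ is used finitely often. Otherwise, since $x_n$ increases to infinity, it suffices to consider the times $n$ that immediately precede a use of $a$. All but finitely many of them are good. Along these times, \eqref{eq:threshold} and \eqref{eq:slln} give $\limsup T^*_a(n)/x_n\le w_a$. The claim follows from Step 3 and the identity
\[
T_{k,l}(n)=T^*_{k,l}(n)-\max_{j>l}T^*_{k,j}(n).
\]

Restricting the maximum in $d_{k,l}$ to suboptimal actions can only increase $d_{k,l}$. The resulting numbers are the increments of a running maximum, taken from $l=L$ downwards. So, with $l$ ranging over the suboptimal actions of arm $k$, we have $\sum_ld_{k,l}\le\max_lw_{k,l}$. We also have $d_{k,l}\le w_{k,l}$. By Step 1,
\begin{equation}\label{eq:telescope}
\sum_l\Delta_{k,l}\mu_{k,l}d_{k,l}\le2\min\{\xi_k,\tilde\xi_k\}.
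\end{equation}

\medskip\noindent\textbf{Step 5.} \emph{From counts to regret.}

For $\tau\ge2$ and suboptimal $a$, let
\[
Q_a(\tau)=\sup_{n\ge\tau}\frac{(T_a(n)-Z_a)_+}{x_n}.
\]
Step 2 gives $Q_a(\tau)\le3H_a$. Step 4 and bounded convergence give $\lim_{\tau\to\infty}\E[Q_a(\tau)]\le d_a$. The integer $n=\lfloor N+\tau\rfloor$ is at least $N$ and at least $\tau$, and $x_n\le\alpha(\log\tau+N/\tau)$. Therefore
\[
T_a(N)\le Z_a+\alpha Q_a(\tau)\log\tau+3\alpha H_aN/\tau.
\]
Taking expectations and using both parts of Proposition \ref{prop:wald}, with sums over suboptimal $a$, we obtain
\begin{equation}\label{eq:final}
\REG_\pi(\tau)\le\alpha\log\tau\sum_a\Delta_a\mu_a\E[Q_a(\tau)]
+2r_*t_L+\sum_a\Delta_a\mu_a\Big(\E[Z_a]+3\alpha H_a\frac{1+t_L}{\mu_*}\Big).
\end{equation}
The last two terms do not depend on $\tau$ and form the $O(KL)$ term. The first sum is at most $3\sum_k\xi_k$ for every $\tau\ge2$. By \eqref{eq:telescope}, its limit is at most $2\sum_k\min\{\xi_k,\tilde\xi_k\}$, which proves \eqref{eq:limsup}. This last quantity is positive unless the sum is empty, so the sum is at most $3\sum_k\min\{\xi_k,\tilde\xi_k\}$ for all large $\tau$. This proves \eqref{eq:main}.\qed

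\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}
Choose $p\in(0,1/5]$ so small that $30\alpha\gamma p\log(1/p)\le\kappa$. Take the single cutoff $t_1=1$, no resetting time, and the following two arms.
\begin{itemize}
\item Arm 1 has reward $1$. Its completion time is $2$ with probability $p$, and $p$ otherwise.
\item Arm 2 has completion time uniform on $[4p,5p]$, and an independent reward uniform on $[1/2,1]$.
\end{itemize}
All variables are bounded, every trial lasts at least $p$, and each task finishes before the cutoff with probability at least $1-p$, whatever its reward. So the assumptions of CES hold, and the coefficients in their bound are finite. We have
\[
r_1=\frac{1-p}{p(2-p)}\ge\frac1{3p},\qquad r_2=\frac1{6p},\qquad \Delta_2\mu_2\ge\frac34.
\]

For $\tau\ge1$, let $s=\init+\lfloor30\alpha\gamma p\log(\tau/p)\rfloor$. Let $E$ be the event that the first $s$ samples of arm 1 are all censored. Then
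\[
\p(E)=p^s\ge p^{\init}(p/\tau)^{\kappa}.
\]
Suppose that $E$ occurs and that arm 1 has exactly $s$ samples at a time $n<N$ after initialization. Then $n\le\tau/p$, and the statistics of arm 1 are $\hat\theta=(1,0,0,0)$. The empirical rate of arm 2 is always at least $1/(10p)$. Hence
\[
J_1(n)=\frac{3\gamma\alpha\log n}{s}<\frac1{10p}\le J_2(n).
\]
So on $E$, arm 1 is used at most $s$ times in the first $N$ trials. Each trial lasts at most $1$, so $T_2(N)\ge\tau-s$. Proposition \ref{prop:wald} now gives
\[
\REG_\pi(\tau)\ge\tfrac34\,p^s(\tau-s)-2r_*=\Omega(\tau^{1-\kappa}).\qed
\]

The step of CES that fails on this instance is the bound on the event $E_{1,n}$ in their Appendix B. Their inequality for the empirical rate requires a minimum sample size, which the optimal action is not guaranteed to have.

\end{document}
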